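# On the Number of Components of Data-Dependent Gaussian Mixture Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Sefidgaran, Zaidi and Krasnowski (2025) regularize a stochastic encoder by the description length of its outputs under a learned Gaussian mixture prior, whose number of components is a hyperparameter. We ask what happens when this number is left unrestricted and unpenalized. For a fixed encoder and separated latent subpopulations, we show that the regularizer selects it. The optimal prior has one component per subpopulation, plus one per sample whose description length exceeds $\log n$, up to a small margin around this threshold. The subpopulations need only satisfy a strong data-processing inequality, which holds for Gaussian aggregate posteriors. The required separation is dimension-free and of optimal order. For $n=e^{\alpha d}$ samples in dimension $d$, we determine three phases. The prior first memorizes almost every sample, then keeps a number of components whose exponent we compute, and finally has exactly one component per subpopulation.

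## 1 Introduction

A common way to regularize a stochastic encoder is to penalize the Kullback–Leibler (KL) divergence between its outputs and a prior (Alemi et al., 2017). Motivated by generalization bounds based on minimum description length, Sefidgaran et al. (2025) learn this prior, for each class, as a mixture of $M$ Gaussians. They replace the intractable divergence by the variational bound of Hershey and Olsen (2007). They use $M=20$ in their experiments, and observe that a suitable $M$ seems hard to know in advance because it depends on hidden subpopulations of the latent space.

In this work we remove the constraint on $M$. For the exact divergence the outcome is uninformative: the best prior is the average of the $n$ encoder outputs, which has $n$ components. The variational bound behaves differently. It charges each output for the information needed to identify its component. We show that this charge is enough to select the size of the mixture.

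**Contributions.**

- We count the components of the optimal prior (Theorem 1). There is one for each of the $K$ subpopulations. A sample receives its own component when describing it through the subpopulations costs more than $\log n$, the cost of giving its index. The result is non-asymptotic, its constants do not depend on the dimension, and it covers both the lossless and the lossy regularizer.
- We deduce that the optimal prior has exactly $K$ components once $n$ is large enough (Corollary 1). A Bhattacharyya separation of order $\log(2/w)$ suffices, where $w$ is the smallest subpopulation weight. This order is necessary, and so is the non-strict form of our data-processing assumption (Proposition 2).
- For isotropic Gaussian subpopulations in high dimension, we locate two sharp transitions in the number of components, compute its exponent between them, and obtain a Poisson law at the second transition (Theorem 2).

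The unrestricted problem has the form of nonparametric maximum likelihood estimation (NPMLE), for which Lindsay (1983) gave the optimality conditions and a bound of $n$ atoms. For Gaussian location mixtures, Polyanskiy and Wu (2020) proved an $O(\log n)$ bound on the line. Han, Shen and Wu (2026) obtained polylogarithmic bounds in every fixed dimension, and an $O_{\mathbb P}(1)$ bound for finite mixtures. These results bound the support size. For the present objective we identify it, allow unknown variances, and let the dimension grow.

The closest exact recovery result that we know is due to Giard, De Castro and Marteau (2025). They recover the number of diagonal Gaussian components by a penalized least-squares program over measures. It requires a tuned penalty and a compact parameter set, and its separation condition depends on the dimension. The objective studied here requires none of these, although its data are encoder distributions rather than points.

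The objective is also a soft Bregman clustering (Banerjee et al., 2005), that is, a rate–distortion problem. Rose (1994) studied discrete optimal reproductions and their critical temperatures, and the recent preprint arXiv:2612.40972 analyzes the first split from one atom to two. Tabor and Spurek (2014) observed that an entropy cost removes redundant clusters in hard clustering. We borrow two ideas. One is the use of a non-degenerate dual certificate (Duval and Peyré, 2015). The other is the link between strong data processing and the optimality of a trivial representation, known for the information bottleneck (Wu et al., 2019).

**Notations.** Logarithms are natural and $|\cdot|$ is the Euclidean norm. We write $\mathrm{KL}$ for the KL divergence and identify distributions with their densities. For product distributions $P=\bigotimes_jP^{(j)}$ and $Q=\bigotimes_jQ^{(j)}$, let
$$\mathsf B(P,Q)=-\log\int\sqrt{PQ},\qquad \mathsf H(P,Q)=\sum_j\Big(1-\int\sqrt{P^{(j)}Q^{(j)}}\Big).$$
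Then $\sqrt{\mathsf H}$ is a metric, and $\mathrm{KL}\ge2\mathsf B\ge2\mathsf H$.

## 2 Problem setup

The regularizer is a sum over classes, so we consider one class with $n\ge3$ samples.

**Encoder outputs.** On sample $i$ the encoder returns $\mu_i,\sigma_i\in\mathbb R^d$. We associate with it a Gaussian $P_i$ in a family $\mathcal G$, in one of two ways.

- *Lossless case.* $P_i=\mathcal N(\mu_i,\operatorname{diag}\sigma_i^2)$, and $\mathcal G$ consists of all nondegenerate diagonal Gaussians on $\mathbb R^d$.
- *Lossy case.* $P_i=\mathcal N(\mu_i,\frac{\sqrt d}2\mathrm I_d)\otimes\mathcal N(0,\operatorname{diag}(\sigma_i^2+\epsilon_0))$ for a fixed $\epsilon_0>0$. The family $\mathcal G$ consists of all such products, with any mean in the first factor and any positive variances in the second.

In the second case, $\mathrm{KL}$ on $\mathcal G$ is the lossy divergence of Sefidgaran et al. (2025). Allowing variances below $\epsilon_0$ changes nothing, since raising them to $\epsilon_0$ decreases every $\mathrm{KL}(P_i\|Q)$.

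**Regularizer.** A prior is a probability measure $\pi$ on $\mathcal G$, and its components are the points of its support. The regularizer of Sefidgaran et al. (2025, Section 4) is
$$R(\pi)=-\sum_{i=1}^n\log f_i,\qquad f_i=\int e^{-\mathrm{KL}(P_i\|Q)}\,\pi(dQ).\tag{1}$$
We minimize (1) over all priors. When the minimizer is unique, we denote its number of components by $\hat M$. Then, for every $M\ge\hat M$, each globally optimal $M$-component prior equals it after empty components are deleted and duplicates are merged.

**Optimality conditions.** The map $Q\mapsto(e^{-\mathrm{KL}(P_i\|Q)})_{i\le n}$ is continuous and vanishes at infinity, so the theory of Lindsay (1983) applies. A minimizer with at most $n$ components exists, and all minimizers have the same $(f_i)$. Every minimizer satisfies
$$D(Q):=\sum_{i=1}^n\frac{e^{-\mathrm{KL}(P_i\|Q)}}{nf_i}\le1\ \text{ on }\mathcal G,\qquad \operatorname{supp}\pi\subseteq\{D=1\}.\tag{2}$$
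Taking $Q=P_i$ gives $f_i\ge1/n$.

**Exponential coordinates.** Given $G\in\mathcal G$, standardize the coordinates $u_j$ so that $G$ is standard normal. Let $T(u)\in\mathbb R^{2d}$ list $u_j$ for each coordinate with a free mean, and $(u_j^2-1)/\sqrt2$ for each coordinate with a free variance. Then
$$\mathcal G=\{G_\theta:\theta\in\Theta\},\qquad G_\theta=e^{\theta\cdot T-A(\theta)}G,\qquad A(\theta)=\sum_ja(x_j,y_j),$$
where
$$a(x,y)=\frac{x^2}{2(1-\sqrt2y)}-\frac y{\sqrt2}-\frac12\log(1-\sqrt2y).$$
Here $x_j$ and $y_j$ are the coefficients of the two statistics of coordinate $j$, with an absent coefficient read as zero. The set $\Theta$ is defined by $y_j<1/\sqrt2$ for all $j$. Neither $A$ nor $\Theta$ depends on $G$. With $t_G(P)=\int T\,dP$,
$$\mathrm{KL}(P\|G_\theta)=\mathrm{KL}(P\|G)-\theta\cdot t_G(P)+A(\theta).\tag{3}$$

**Subpopulations.** Fix a partition $S_1,\dots,S_K$ of the samples. Put $n_k=|S_k|$, $w_k=n_k/n$ and $w=\min_kw_k$. The $P_i$ are independent, with law $\nu_k$ for $i\in S_k$. This describes a frozen encoder applied to independent data. Neither the partition nor $K$ is used in (1).

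**Definition 1 (Contracting law).** Let $0<\lambda<1$ and $\xi\ge0$. A law $\nu$ on $\mathcal G$ is *$(\lambda,\xi)$-contracting around $G$* if
$$\mathbb E_{P\sim\nu}\,e^{\theta\cdot t_G(P)}\le(1+\xi)\,e^{A(\lambda\theta)/\lambda}\qquad\text{whenever }\lambda\theta\in\Theta.\tag{4}$$

For $\xi=0$, this is the dual form of a strong data-processing inequality for the encoder (Ahlswede and Gács, 1976), tested only on diagonal quadratic functions.

**Proposition 1.** *In each of the following cases, $\nu$ is $(\lambda,0)$-contracting around $G$, and $\mathbb E_\nu e^{\gamma\mathrm{KL}(P\|G)}<\infty$ for all $0<\gamma<1/\lambda$.*

*(i) Lossless case: the aggregate posterior $\int P\,\nu(dP)$ is a Gaussian $G\in\mathcal G$, and almost surely each variance of $P$ is at least $1-\lambda$ times the corresponding variance of $G$.*

*(ii) Lossy case: $\sigma$ is constant, $\mathbb Ee^{v\cdot(\mu-m)}\le e^{\lambda\sqrt d|v|^2/4}$ for all $v$, and $G$ is the output with mean $m$.*

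Case (i) allows the variances to depend on the input. It includes Gaussian means of any diagonal covariance, with constant encoder noise.

## 3 Number of components of the optimal prior

Let $G_k$ be the Gaussian around which $\nu_k$ contracts. The description length of sample $i$ under the prior $\sum_kw_k\delta_{G_k}$ is
$$\Lambda_i=-\log\sum_kw_ke^{-\mathrm{KL}(P_i\|G_k)}.$$
For $0<\kappa\le1/2$, let $N_\pm$ be the number of samples with $\Lambda_i>(1\pm\kappa)\log n$.

### 3.1 General count

**Theorem 1.** *For every $\lambda\in(0,1)$ there is a constant $C$ such that the following holds for all $n,d,K$ and $\kappa\in(0,1/2]$. Suppose that each $\nu_k$ is $(\lambda,(\kappa w)^C)$-contracting around $G_k$, and that*
$$\mathsf B(G_k,G_l)\ge C\log\frac1{\kappa w}\qquad(k\ne l).$$
*Define*
$$b=C\log\frac{d\log n}{\kappa w},\qquad \mathcal L=\{i:\Lambda_i>(1-\kappa)\log n-b\}.$$
*Then, outside an event of probability at most $n^{-2}$, the conditions*

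*(a) $|\mathcal L|\le(\kappa w)^Cn$, and*

*(b) $\mathsf H(P_i,G_k)\ge4b$ and $\mathsf H(P_i,P_j)\ge4b$ for all $k$, all $i\in\mathcal L$ and all $j\in\mathcal L\setminus\{i\}$,*

*imply that the optimal prior is unique and that*
$$K+(1-\kappa)N_+\le\hat M\le K+N_-.$$

The proof, given in Appendix C.2, bounds the function $D$ in (2). Contraction shows that the ordinary samples produce one peak of $D$ near each $G_k$. Each long sample, meaning one in $\mathcal L$, can produce one further peak. A finite-difference argument shows that no peak reaches height one twice. Finally, the peak of a long sample can reach height one only if $f_i$ is close to $1/n$, which gives the threshold $\log n$.

Conditions (a) and (b) say that long samples are rare and isolated. They hold trivially when $\mathcal L$ is empty. They also hold in the high-dimensional model of Section 4, where $\mathcal L$ can be exponentially large.

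### 3.2 Recovery of the number of subpopulations

**Corollary 1.** *Fix $\lambda\in(0,1)$ and $\gamma>1$. There are $C,c>0$, depending only on $\lambda$ and $\gamma$, with the following property. Suppose that each $\nu_k$ is $(\lambda,(w/2)^C)$-contracting around $G_k$, that $\mathbb E_{\nu_k}e^{\gamma\mathrm{KL}(P\|G_k)}\le e^J$, and that*
$$\mathsf B(G_k,G_l)\ge C\log\frac2w\quad(k\neq l),\qquad \log n\ge C\Big(J+\log\frac{2d}w\Big).$$
*Then, with probability at least $1-n^{-c}$, the optimal prior is unique and has exactly $K$ components.*

For example, consider a lossless subpopulation with $\mu\sim\mathcal N(m,\operatorname{diag}\tau^2)$ and constant $\sigma$. Suppose that $\lambda_j=\tau_j^2/(\tau_j^2+\sigma_j^2)\le\lambda$. The mutual information between input and latent variable is $I=-\frac12\sum_j\log(1-\lambda_j)$, and
$$\mathrm{KL}(P\|G)=I+\tfrac12\sum_j\lambda_j(\zeta_j^2-1)$$
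with $\zeta$ standard normal. For $\gamma=(1+1/\lambda)/2$ we can therefore take $J=O_\lambda(I)$. Thus $n\ge(2de^I/w)^{C(\lambda)}$ samples suffice, where $I$ is the largest of these informations over the subpopulations.

The next result shows that the two structural assumptions are needed.

**Proposition 2.** *Let $d$ be fixed, let the $P_i$ be i.i.d., and let $n\to\infty$.*

*(i) Suppose that $\mathbb E\,t_G(P)=0$ and $\mathbb Ee^{\theta\cdot t_G(P)}>e^{A(\theta)}$ for some $\theta\in\Theta$, so that (4) fails at $\lambda=1$, $\xi=0$. Then, with probability tending to one, no one-component prior is optimal.*

*(ii) In the lossless case, let $d=1$, $\sigma=1$ and $\mu\sim(1-\omega)\mathcal N(0,1)+\omega\mathcal N(m,1)$. The two subpopulations are $(1/2,0)$-contracting, at separation $\mathsf B=m^2/16$. If $\omega$ is below an absolute constant and $m^2\le\frac12\log(1/\omega)$, then $\mathbb P(\hat M=1)\to1$.*

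The two regularizers can select very different sizes. Fix $d$, a constant $\sigma$, and $\mu\sim\mathcal N(m,\tau^2\mathrm I_d)$. By Corollary 1, with probability tending to one, the lossless prior has one component for every $\tau$, and the lossy prior has one component if $\tau^2<\sqrt d/2$.

If $\tau^2>\sqrt d/2$, the lossy prior is the NPMLE of a Gaussian location mixture with mixing law $\mathcal N(m,(\tau^2-\sqrt d/2)\mathrm I_d)$. The NPMLE is consistent (Saha and Guntuboyina, 2020) and this law has no atoms, so the number of components diverges in probability. The temperature of the attention weights in the lossy update is thus a critical value for the spread of a subpopulation.

## 4 High-dimensional latent spaces

Consider the lossless case with $K$ fixed and $w$ bounded away from zero. Fix $\rho>0$, and let
$$P_i=\mathcal N(\mu_i,\mathrm I_d),\qquad \mu_i\sim\mathcal N(m_k,\rho\,\mathrm I_d)\quad(i\in S_k).$$
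Let $d\to\infty$ with $(\log n)/d\to\alpha>0$. If $K\ge2$, assume that $\min_{k\ne l}|m_k-m_l|\to\infty$, at any rate.

Put $\lambda=\rho/(1+\rho)$, and let $\alpha_0=\frac12\log(1+\rho)$ be the mutual information per coordinate. For $\alpha\ge\alpha_0$, define
$$r(\alpha)=1+\frac{2(\alpha-\alpha_0)}\lambda,\qquad E(\alpha)=\alpha-\frac{r(\alpha)-1-\log r(\alpha)}2.$$
The function $E$ is concave, is positive at $\alpha_0$, and tends to $-\infty$. It therefore has a unique zero $\alpha^*>\alpha_0$.

**Theorem 2.** *If $\alpha>\alpha_0$, the optimal prior is unique with probability tending to one. Moreover:*

*(i) If $\alpha<\alpha_0$, every optimal prior has at least $(1-o_{\mathbb P}(1))n$ components.*

*(ii) If $\alpha_0<\alpha<\alpha^*$, then $\hat M=\exp\big(dE(\alpha)+o_{\mathbb P}(d)\big)$.*

*(iii) If $\alpha>\alpha^*$, then $\mathbb P(\hat M=K)\to1$.*

*(iv) If $K=1$, $\alpha=\alpha^*$ and $n\,\mathbb P(\Lambda_1>\log n)\to\beta<\infty$, then $\hat M-1$ converges in distribution to $\mathrm{Poisson}(\beta)$.*

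The proof is in Appendix C.5. The exponent $E$ increases up to $\alpha=\alpha_0+\lambda\rho/2$ and decreases afterwards, so the size of the optimal prior is not monotone in the sample size.

Wholesale memorization ends when $\log n$ passes the mutual information, but the last private component disappears much later. For $\rho=1$, the thresholds are $\alpha_0\approx0.35$ and $\alpha^*\approx1.59$. Part (iii) also shows that the exponential dependence on $I$ in Section 3.2 has the right form, since recovery fails for all $\alpha<\alpha^*$ covered by (i) and (ii).

# Appendices

Appendix A describes the limits of our results. Appendix B contains four lemmas, and Appendix C contains the proofs of the main statements.

## A Future directions

1. Our results concern global minimizers for a fixed encoder. They do not describe the joint training of encoder and prior.
2. We analyze the variational regularizer (1). The experiments of Sefidgaran et al. (2025) average it with a second approximation, which we do not treat.
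3. We have not optimized the constants in Theorem 1, and Theorem 2 leaves open the window $\alpha=\alpha_0$.

## B Auxiliary lemmas

Since $A$ is convex and $A(0)=0$, the ratio $A(s\theta)/s$ is nondecreasing in $s$. We may therefore assume $\lambda\ge1/2$. Put
$$\lambda_1=\frac{2\lambda+1}3,\qquad p=\frac{\lambda+2}3,\qquad h(\theta)=\min(1,|\theta|^2).$$
Positive constants $c$, and those implicit in $O(\cdot)$, depend only on $\lambda$. Set
$$\varepsilon=(\kappa w)^{C_0},\qquad\eta=\varepsilon^{1/8}.$$
We choose $C_0$ large in terms of $\lambda$, and then the constant $C$ of Theorem 1 large in terms of $C_0$ and $\lambda$. As $\kappa w\le1/2$, we can make $\eta$ smaller than any prescribed constant times $\kappa w^3$. We often use $K\le1/w$.

**Lemma 1.** *The following hold with absolute constants.*

*(a) $A\ge0$ and $\nabla A(0)=0$. For $|\theta|\le1/2$, we have $\nabla^2A(\theta)\succeq c\,\mathrm I$ and $\|\nabla^2A(\theta)-\mathrm I\|=O(|\theta|)$. Moreover, $A\ge ch$ on $\Theta$.*

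*(b) If $1/2\le s<s'\le1$ and $\theta\in\Theta$, then $A(s'\theta)/s'-A(s\theta)/s\ge c(s'-s)h(\theta)$.*

*(c) $|t_G(P)|\le2\mathrm{KL}(P\|G)+O(1)$.*

*Proof.* The statistics $T$ are centered and orthonormal under $G$. The Hessian of $A$ is block diagonal, with blocks taken from the smooth positive definite matrix $\nabla^2a$. Compactness of the disc $x^2+y^2\le1/4$ gives the Hessian bounds. Convexity then gives $A\ge ch$, proving (a).

For (b), put $g(s)=A(s\theta)$. Then $(g(s)/s)'=s^{-2}\int_0^sv\,g''(v)\,dv$. Restrict the integral to $v\le\frac12\min(1,1/|\theta|)$, where $g''\ge c|\theta|^2$. This bounds the derivative below by $ch(\theta)/8$.

For (c), use $\mathrm{KL}(P\|G_\theta)\ge0$ in (3) with $\theta=t_G(P)/(2|t_G(P)|)$. ∎

Fix an absolute constant $r_0\in(0,1/2]$ such that $A(\theta)\le1/4$ for $|\theta|\le r_0$. Let $\theta_k(Q)$ be the coordinate of $Q$ based at $G_k$, and write $t_i=t_{G_k}(P_i)$ for $i\in S_k$. With $\theta=\theta_k(Q)$, define
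$$\varphi_k(Q)=\Big(\int Q^pG_k^{1-p}\Big)^{1/p}=e^{A(p\theta)/p-A(\theta)},\qquad\psi_k(Q)=e^{-c_0h(\theta)}\varphi_k(Q).$$
By Lemma 1(b), we can choose $c_0=c_0(\lambda)>0$ so that
$$e^{A(\lambda_1\theta)/\lambda_1-A(\theta)}\le\psi_k(Q)\le\varphi_k(Q)\le1.\tag{5}$$
We also have $\varphi_k(Q)\ge e^{-A(\theta)}$.

**Lemma 2.** *Under the separation assumption of Theorem 1, $\sum_k\varphi_k\le1+\varepsilon$ on $\mathcal G$. Moreover, $\varphi_k(Q)\le\varepsilon/K$ whenever $\mathsf H(Q,G_k)\ge b$.*

*Proof.* Let $\Delta=C\log(1/(\kappa w))$. Partition the latent space into sets $\Omega_k$ on which $G_k$ has the largest density. For $l\ne k$, we have $G_k(\Omega_l)\le\int\sqrt{G_kG_l}\le e^{-\Delta}$. Hölder's inequality on $\Omega_k$ and on its complement gives
$$\varphi_k(Q)^p\le Q(\Omega_k)^p+(Ke^{-\Delta})^{1-p}.$$
The map $x\mapsto x^{1/p}$ is increasing and 2-Lipschitz on $[0,1]$. Hence
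$$\sum_k\varphi_k(Q)\le1+2K(Ke^{-\Delta})^{1-p}\le1+\varepsilon.$$
Hölder's inequality also gives $\int Q^pG_k^{1-p}\le e^{-2(1-p)\mathsf B(Q,G_k)}$. The second claim follows from $\mathsf B\ge\mathsf H$ and the choice of $b$. ∎

**Lemma 3.** *Under the contraction assumption of Theorem 1, the following holds with probability at least $1-n^{-2}$, simultaneously for all $k$, $Q\in\mathcal G$, $R>0$ and $|u|\le c$. If*
$$0\le y_i\le\min\Big\{e^{-b},\ \frac R{n_k}e^{(\theta_k(Q)-u)\cdot t_i-A(\theta_k(Q))}\Big\}\qquad(i\in S_k),$$
*then*
$$\sum_{i\in S_k}y_i\le(1+\varepsilon)^2R\,e^{O(|u|^2)}\psi_k(Q)+\varepsilon/K.$$

*Proof.* We use the relative deviation bound of Haussler (1992). Consider a class of $[0,1]$-valued functions of pseudo-dimension at most $V$, and let $s,v,\delta\in(0,1)$. If the number of i.i.d. observations is at least an absolute constant times
$$s^{-2}v^{-1}\Big(V\log\frac e{sv}+\log\frac e\delta\Big),$$
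then, with probability at least $1-\delta$, every $f$ in the class satisfies $|\hat{\mathbb E}f-\mathbb Ef|\le s(\hat{\mathbb E}f+\mathbb Ef+v)$. Here $\hat{\mathbb E}$ is the empirical mean.

Apply this to the functions $\min(1,e^{b+g(t)})$, with $g$ affine on $\mathbb R^{2d}$. They are a fixed monotone transformation of a vector space of dimension $2d+1$, so $V\le2d+1$. Take $s=\varepsilon/3$, $v=\varepsilon e^b/(Kn_k)$ and $\delta=n^{-3}$. The sample size condition holds once $e^b$ exceeds a constant times $K\varepsilon^{-3}d\log n$, which the choice of $b$ ensures. After a union bound over $k$, we obtain, for all $k$ and all affine $g$,
$$\sum_{i\in S_k}\min\{e^{-b},e^{g(t_i)}\}\le(1+\varepsilon)n_k\,\mathbb E_{\nu_k}e^{g(t)}+\varepsilon/K.\tag{6}$$
If $v\ge1$, then (6) holds trivially, since $n_ke^{-b}\le\varepsilon/K$.

Let $q=\lambda_1/\lambda$, and let $q'$ be its conjugate exponent. Hölder's inequality and (4) give
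$$\mathbb E_{\nu_k}e^{(\theta-u)\cdot t}\le(1+\varepsilon)\exp\Big(\frac{A(\lambda_1\theta)}{\lambda_1}+\frac{A(-\lambda q'u)}{\lambda q'}\Big).$$
The last term in the exponent is $O(|u|^2)$. Combining this with (5) and (6) proves the lemma. ∎

The last lemma turns an approximate upper bound on $D$ into an exact statement about its maxima.

**Lemma 4.** *For every $c_1>0$ there is $\delta>0$, independent of $n$ and $d$, with the following property. Let $D(Q)=\sum_ia_ie^{-\mathrm{KL}(P_i\|Q)}$ with $a_i\ge0$, and suppose that $D\le1$ on $\mathcal G$. If, for some $G\in\mathcal G$,*
$$D(G_\theta)\le e^{-c_1|\theta|^2}+\delta\qquad(|\theta|\le r_0),$$
*then $D(G_\theta)=1$ for at most one $\theta$ with $|\theta|\le r_0$.*

*Proof.* We may assume $c_1\le1/4$ and $\delta\le1/2$. By (3),
$$F(\theta):=e^{A(\theta)}D(G_\theta)=\sum_ia_i'e^{\theta\cdot t_G(P_i)},\qquad a_i'\ge0,$$
so $\log F$ is convex. Suppose that $D=1$ at two distinct points $\theta_0,\theta_1$ of the ball. Both have norm at most $r=\sqrt{2\delta/c_1}$. Since $\theta_0$ maximizes $\log F-A$, the functions $\log F$ and $A$ have the same value and gradient there. For $\theta$ on the segment $[\theta_0,\theta_1]$, convexity gives
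$$\log F(\theta)\ge A(\theta_0)+\nabla A(\theta_0)\cdot(\theta-\theta_0)\ge-O(r^2).$$
Let $v$ be the unit direction of the segment, and let $r\le s\le r_0/2$. The hypothesis and Lemma 1(a) give
$$F(\theta\pm sv)\le1+(\tfrac12-c_1)s^2+O(s^3+r+\delta).$$
Apply $x^2\le s^{-2}(e^{sx}+e^{-sx}-2)$ to each term of $\partial_v^2F$. This yields
$$\partial_v^2\log F(\theta)\le\frac{F(\theta+sv)+F(\theta-sv)-2F(\theta)}{s^2F(\theta)}\le1-2c_1+O\Big(s+\frac{r+\delta}{s^2}\Big).$$
On the other hand, $\partial_v^2A(\theta)\ge1-O(r)$. Choose first $s$ and then $\delta$ small in terms of $c_1$. Then $\log D=\log F-A$ is strictly concave on the segment and vanishes at both ends. It is therefore positive in between, contradicting $D\le1$. ∎

## C Proofs

### C.1 Proof of Proposition 1

(i) Standardize so that $G=\mathcal N(0,\mathrm I_d)$. Let $Z,Z'$ be independent standard normal vectors, independent of $P$. Define, coordinatewise,
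$$V=\mu+(\sigma^2-1+\lambda)^{1/2}Z',\qquad U=V+\sqrt{1-\lambda}\,Z.$$
Given $P$, the law of $U$ is $P$, so $U\sim G$. Dividing characteristic functions shows that $V\sim\mathcal N(0,\lambda\mathrm I_d)$. Moreover,
$$\theta\cdot t_G(P)=\mathbb E\Big[\sum_j\Big(x_jV_j+y_j\frac{V_j^2-\lambda}{\sqrt2}\Big)\,\Big|\,P\Big].$$
Jensen's inequality gives $\log\mathbb Ee^{\theta\cdot t_G(P)}\le\sum_ja(\sqrt\lambda x_j,\lambda y_j)$. Since $a(0,\cdot)\ge0$,
$$a(\sqrt\lambda x,\lambda y)=\frac{\lambda x^2}{2(1-\sqrt2\lambda y)}+a(0,\lambda y)\le\frac{a(\lambda x,\lambda y)}\lambda.$$
This proves (4).

Let $\theta^*$ have $x_j=0$ and $y_j=1/\sqrt2$ for all $j$. Then $\mathrm{KL}(P\|G)\le\theta^*\cdot t_G(P)-\frac d2\log(1-\lambda)$. Applying (4) to $\gamma\theta^*$ gives the moment bound.

(ii) Here $t_G(P)=(z,0)$, where $z=(\mu-m)/(\sqrt d/2)^{1/2}$. Hence $\mathbb Ee^{\theta\cdot t_G(P)}\le e^{\lambda|x|^2/2}\le e^{A(\lambda\theta)/\lambda}$. Also $\mathrm{KL}(P\|G)=|z|^2/2$. Averaging the bound on $\mathbb Ee^{x\cdot z}$ over $x\sim\mathcal N(0,\gamma\mathrm I_d)$ gives $\mathbb Ee^{\gamma|z|^2/2}<\infty$ when $\gamma\lambda<1$. ∎

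### C.2 Proof of Theorem 1

Work on the event of Lemma 3, assume (a) and (b), and let $\pi$ be an optimal prior. Define
$$V_k=\{Q:|\theta_k(Q)|\le\eta\}\subseteq O_k=\{Q:|\theta_k(Q)|\le r_0\}.$$
On $O_k$ we have $\varphi_k\ge e^{-1/4}>3/4$. By Lemma 2, the sets $O_k$ are disjoint.

**Step 1: the mass of $V_k$.** Put $r_i=f_ie^{\Lambda_i}$. By (2),
$$\frac1n\sum_i\frac1{r_i}=\sum_kw_kD(G_k)\le1.$$
For $i\in S_k\setminus\mathcal L$, let $y_i=n^{-1}e^{\Lambda_i-\mathrm{KL}(P_i\|Q)}$, and let $y_i=0$ on $\mathcal L$. These numbers are at most $e^{-b}$, by the definition of $\mathcal L$. They also satisfy the second bound in Lemma 3 with $R=1$ and $u=0$, by (3) and $e^{-\Lambda_i}\ge w_ke^{-\mathrm{KL}(P_i\|G_k)}$. Integrating the conclusion of the lemma against $\pi$ gives
$$X_k:=\frac1n\sum_{i\in S_k\setminus\mathcal L}r_i\le(1+\varepsilon)^2\int\psi_k\,d\pi+\frac\varepsilon K.\tag{7}$$
Lemma 2 now gives $\sum_kX_k\le1+O(\varepsilon)$. Since $|\mathcal L|\le\varepsilon n$, it follows that
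$$\frac1n\sum_{i\notin\mathcal L}\Big(r_i+\frac1{r_i}-2\Big)=O(\varepsilon).$$
We have $(1-r)_+^2\le r+1/r-2$ for $r>0$. The Cauchy–Schwarz inequality therefore gives $X_k\ge w_k-O(\sqrt\varepsilon)$. By (7),
$$\int\psi_k\,d\pi\ge w_k-O(\sqrt\varepsilon).$$
Summing over $k$ and using Lemma 2 again, we obtain $\sum_k\int(\varphi_k-\psi_k)\,d\pi=O(K\sqrt\varepsilon)$. Outside $V_k$ we have $\varphi_k-\psi_k\ge c\eta^2\psi_k$. As $\sqrt\varepsilon=\eta^4$,
$$\pi(V_k)\ge\int_{V_k}\psi_k\,d\pi\ge w_k-O(K\eta^2)\ge w_k-w^2\eta.$$
The $V_k$ are disjoint and $\sum_kw_k=1$, so
$$(1-\eta)w_k\le\pi(V_k)\le(1+\eta)w_k.\tag{8}$$

**Step 2: the values $f_i$.** Let $u_k$ be the mean of $\theta_k(Q)$ under $\pi$ conditioned on $V_k$, so that $|u_k|\le\eta$. For all $i$ and $k$, equations (3) and (8) and Jensen's inequality give
$$\int_{V_k}e^{-\mathrm{KL}(P_i\|Q)}d\pi\ge w_k\exp\big(-\mathrm{KL}(P_i\|G_k)+u_k\cdot t_{G_k}(P_i)-O(\eta)\big).\tag{9}$$
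By (3) and (8), the same integral is at most $w_k\exp(-\mathrm{KL}(P_i\|G_k)+\eta|t_{G_k}(P_i)|+\eta)$.

Let $g_i\le f_i$ be the sum of these integrals over $k$. Lemma 1(c) gives
$$e^{-O(\eta)}\sum_kw_ke^{-(1+2\eta)\mathrm{KL}(P_i\|G_k)}\le g_i\le e^{O(\eta)}\sum_kw_ke^{-(1-2\eta)\mathrm{KL}(P_i\|G_k)}.$$
Apply Jensen's inequality to the convex map $x\mapsto x^{1+2\eta}$ and the concave map $x\mapsto x^{1-2\eta}$. This yields
$$|\log g_i+\Lambda_i|\le2\eta\Lambda_i+O(\eta).$$
Put $a_i=1/(nf_i)\le1$. Since $\log n\ge1$ and $\eta$ is small compared with $\kappa$, we have, for $s\ge0$,
$$\Lambda_i\le(1-\kappa)\log n-s\ \Longrightarrow\ a_i\le e^{-s-\kappa/2},\tag{10}$$
$$\Lambda_i>(1+\kappa)\log n\ \Longrightarrow\ ng_i\le e^{-\kappa/2}.\tag{11}$$

**Step 3: an upper bound on $D$.** Write $z_i(Q)=a_ie^{-\mathrm{KL}(P_i\|Q)}$, so that $D=\sum_iz_i$. Let $W_i=\{Q:\mathsf H(P_i,Q)<b\}$ for $i\in\mathcal L$, and $W_i=\varnothing$ otherwise.

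By (b) and the triangle inequality, the $W_i$ are disjoint, and $\mathsf H(Q,G_k)\ge b$ on each of them. Lemma 2 then gives $\varphi_k\le\varepsilon/K$ on $W_i$. In particular, $W_i$ is disjoint from every $O_k$.

If $Q\notin W_i$, then $z_i(Q)\le e^{-b}$. For $i\notin\mathcal L$ this follows from (10). For $i\in\mathcal L$ it follows from $a_i\le1$ and $\mathrm{KL}\ge2\mathsf H$. Moreover, (3) and (9) give, for $i\in S_k$,
$$z_i(Q)\le\frac{e^{O(\eta)}}{n_k}e^{(\theta_k(Q)-u_k)\cdot t_i-A(\theta_k(Q))}.$$
Lemma 3 is uniform in $u$, so it applies to the random vector $u_k$. It gives
$$\sum_{i\in S_k:\,Q\notin W_i}z_i(Q)\le e^{O(\eta)}\psi_k(Q)+\frac\varepsilon K.\tag{12}$$
Summing over $k$ and using Lemma 2, we obtain
$$D(Q)\le\max_ke^{-c_0h(\theta_k(Q))}+O(\eta)\qquad\Big(Q\notin\bigcup_iW_i\Big),\tag{13}$$
$$\sum_{j\ne i}z_j(Q)\le3\varepsilon\qquad(Q\in W_i).\tag{14}$$

**Step 4: the upper count.** Let $Z=\{D=1\}$. By (13), every point of $Z$ outside $\bigcup_iW_i$ lies in some $O_k$. On $O_k$ the maximum in (13) is attained at $k$, because these sets are disjoint. Lemma 4 shows that $Z\cap O_k$ has at most one point. By (2) and (8), it has exactly one point $Q_k$, which lies in $V_k$, and $\pi(\{Q_k\})=\pi(V_k)$.

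For $i\in\mathcal L$, use the coordinates based at $P_i$. By (3), the divergence $\mathrm{KL}(P_i\|Q)$ equals $A(\theta)$ in these coordinates. Thus the ball $|\theta|\le r_0$ lies in $W_i$, and (14) gives, on $W_i$,
$$D\le e^{-A(\theta)}+3\varepsilon\le e^{-ch(\theta)}+3\varepsilon.$$
Every point of $Z\cap W_i$ therefore lies in this ball. By Lemma 4, there is at most one such point. If there is one, then (14) gives $a_i\ge1-3\varepsilon>e^{-\kappa/2}$. By (10), this forces $\Lambda_i>(1-\kappa)\log n$. Hence $|Z|\le K+N_-$.

**Step 5: uniqueness.** All optimal priors have the same $D$ and $Z$, and satisfy
$$\sum_{Q\in Z}n\,\pi(\{Q\})\,z_i(Q)=1\qquad(1\le i\le n).\tag{15}$$
It suffices to show that the probability vectors $z(Q)=(z_i(Q))_{i\le n}$, for $Q\in Z$, are linearly independent.

For $Q\in Z\cap W_i$, the vector $z(Q)$ puts mass at least $1-3\varepsilon$ on $\{i\}$. For $Q=Q_k$, we have $\varphi_k(Q_k)\ge1-O(\eta^2)$. By (12) and Lemma 2, $z(Q_k)$ puts mass $O(\eta)$ outside $S_k$. By (8) and (15), $z_i(Q_k)\le2/(nw)$, so its mass on $\mathcal L$ is at most $2\varepsilon/w$. Its mass on $S_k\setminus\mathcal L$ therefore exceeds $1/2$.

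Thus each vector puts more than half of its mass on its own set, and these sets are disjoint. The matrix of masses on these sets is strictly diagonally dominant, so the vectors are linearly independent.

**Step 6: the lower count.** Let $\mathcal J$ be the set of $i\in\mathcal L$ for which $\pi$ has a component $Q^i\in W_i$. Then $\hat M=K+|\mathcal J|$. For $i\in\mathcal J$, equations (14) and (15) give $n\pi(\{Q^i\})\le2$. Hence
$$\sum_{j\ne i}n\,\pi(\{Q^i\})\,z_j(Q^i)\le6\varepsilon.\tag{16}$$

Consider a sample $j\notin\mathcal J$ that is counted by $N_+$. In its equation (15), the components $Q_1,\dots,Q_K$ contribute $na_jg_j$, which is at most $e^{-\kappa/2}$ by (11). The components $Q^i$ must therefore contribute at least $1-e^{-\kappa/2}\ge\kappa/4$. Summing over such $j$ and using (16) gives
$$(N_+-|\mathcal J|)\,\frac\kappa4\le6\varepsilon|\mathcal J|.$$
Since $24\varepsilon\le\kappa^2$, we conclude that $|\mathcal J|\ge N_+/(1+\kappa)\ge(1-\kappa)N_+$. ∎

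### C.3 Proof of Corollary 1

Take $\kappa=(1-1/\gamma)/2$. For $C$ large, the contraction and separation assumptions of Theorem 1 hold. For $i\in S_k$ we have $\Lambda_i\le\mathrm{KL}(P_i\|G_k)+\log(1/w)$. Markov's inequality and a union bound give
$$\mathbb P(\mathcal L\ne\varnothing)\le\exp\Big(-\frac{\gamma-1}2\log n+J+\gamma b+\gamma\log\frac1w\Big).$$
Here $b=O_{\lambda,\gamma}(\log(2d/w)+\log\log n)$. For $C$ large, the probability is therefore at most $n^{-(\gamma-1)/4}$. When $\mathcal L$ is empty, conditions (a) and (b) hold and $N_-=0$, so Theorem 1 applies and gives $\hat M=K$. ∎

### C.4 Proof of Proposition 2

(i) Write $t_i=t_G(P_i)$. By (3), the best single component is $G_{\theta_n}$, where $\nabla A(\theta_n)=n^{-1}\sum_it_i$. The law of large numbers gives $\theta_n\to0$ almost surely. For this prior,
$$D(G_\theta)=\frac1n\sum_i\exp\big((\theta-\theta_n)\cdot t_i-A(\theta)+A(\theta_n)\big).$$
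Keep only the terms with $|t_i|\le L$, let $n\to\infty$, and then let $L\to\infty$. This shows that $\liminf_nD(G_\theta)\ge\mathbb Ee^{\theta\cdot t-A(\theta)}>1$ almost surely, which violates (2).

(ii) Let $\nu_1,\nu_2$ be the laws of the two subpopulations. Proposition 1(i) gives their contraction around $\mathcal N(0,2)$ and $\mathcal N(m,2)$. Use the coordinates based at $G=\mathcal N(0,2)$. Since $\mathbb E_{\nu_1}(d\nu_2/d\nu_1)^3=e^{3m^2}$, Hölder's inequality gives
$$\mathbb E_{\nu_2}e^{\theta\cdot t}\le e^{m^2}\big(\mathbb E_{\nu_1}e^{3\theta\cdot t/2}\big)^{2/3}\le e^{m^2}e^{\frac43A(3\theta/4)}.$$
The pooled law is therefore $(3/4,\omega e^{m^2})$-contracting around $G$, and $\omega e^{m^2}\le\sqrt\omega$. Also, $\mathrm{KL}(P\|G)$ equals $\mu^2/4$ plus a constant, so its exponential moment of order $\gamma=3/2$ is finite. For $\omega$ small, Corollary 1 applies to the pooled law with $K=1$. ∎

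### C.5 Proof of Theorem 2

By Proposition 1(i), $\nu_k$ is $(\lambda,0)$-contracting around $G_k=\mathcal N(m_k,(1+\rho)\mathrm I_d)$. Direct calculation gives
$$\mathsf B(G_k,G_l)=\frac{|m_k-m_l|^2}{8(1+\rho)},\qquad\mathrm{KL}(P_i\|G_l)=d\Big(\alpha_0-\frac\lambda2\Big)+\frac{|\mu_i-m_l|^2}{2(1+\rho)}.$$
Choose $\kappa\to0$, with $\kappa\ge d^{-2}$, slowly enough that the separation assumption of Theorem 1 holds. If $K=1$, take $\kappa=d^{-2}$. Then $b=O(\log d)$ and $\varepsilon\to0$.

**Isolation.** Since $P_i$ and $G_k$ have different variances in every coordinate, $\mathsf H(P_i,G_k)\ge cd$. For $i\ne j$,
$$\mathsf H(P_i,P_j)=\sum_{l=1}^d\big(1-e^{-(\mu_{il}-\mu_{jl})^2/8}\big).$$
The differences $\mu_{il}-\mu_{jl}$ are independent, with densities at most $(4\pi\rho)^{-1/2}$. For $s<\sqrt{\pi\rho}$, the probability that at least $d/2$ of them lie in $[-s,s]$ is at most $2^d(s/\sqrt{\pi\rho})^{d/2}$. For a small constant $s=s(\alpha,\rho)$, this is at most $e^{-(2\alpha+1)d}$.

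By a union bound, with probability tending to one, all pairs of samples have $\mathsf H$ at least a positive constant times $d$. This exceeds $4b$ for large $d$, so condition (b) holds.

**Parts (ii) and (iii).** Let $\alpha>\alpha_0$. For $i\in S_k$, put $\zeta_i=(\mu_i-m_k)/\sqrt\rho$. Let $\zeta_i^\perp$ be its projection onto a fixed $(d-K)$-dimensional subspace orthogonal to all differences $m_k-m_l$. Then
$$\frac\lambda2|\zeta_i^\perp|^2\le\Lambda_i-d\Big(\alpha_0-\frac\lambda2\Big)\le\frac\lambda2|\zeta_i|^2+\log\frac1w.$$
For $r>1$, Cramér's theorem gives
$$\mathbb P(\chi^2_d\ge rd+o(d))=\exp\Big(-\frac d2(r-1-\log r)+o(d)\Big),$$
and the same holds for $\chi^2_{d-K}$. Each of $N_+$, $N_-$ and $|\mathcal L|$ is therefore a sum of independent indicators with mean $\exp(dE(\alpha)+o(d))$.

Since $E(\alpha)<\alpha$ and $\kappa\ge d^{-2}$, Markov's inequality gives condition (a) with probability tending to one. Theorem 1 thus applies, and gives uniqueness. If $E(\alpha)>0$, Chebyshev's inequality shows that $N_\pm/\mathbb EN_\pm\to1$ in probability, which proves (ii). If $E(\alpha)<0$, then $\mathbb P(N_-=0)\to1$, which proves (iii).

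**Part (iv).** For $K=1$, we have $\Lambda_i=d(\alpha_0-\lambda/2)+\lambda|\zeta_i|^2/2$ and $\kappa\log n\to0$. The hazard rate of $\chi_d^2$ is at most $1/2$ for $d\ge2$. Shifting the threshold by $\pm\kappa\log n$ therefore changes the tail probability by a factor $1+o(1)$, so $\mathbb EN_\pm\to\beta$.

As $N_+\le N_-$, the two counts agree with probability tending to one. They are binomial, so they converge in distribution to $\mathrm{Poisson}(\beta)$. Finally, $\kappa N_+<1$ with probability tending to one, and Theorem 1 then gives $\hat M=1+N_+$.

**Part (i).** Let $\alpha<\alpha_0$ and $\delta=(\alpha_0-\alpha)/2$. Let $\mathcal S$ be the set of samples $i$ with $\mathrm{KL}(P_i\|G_k)\ge\log n+\delta d$, where $i\in S_k$. This divergence equals $d\alpha_0+O_{\mathbb P}(\sqrt d)$, so $|\mathcal S|=(1-o_{\mathbb P}(1))n$.

Now put $W_i=\{Q:\mathsf H(P_i,Q)<b\}$ for every $i$. By the isolation estimate, these sets are disjoint with probability tending to one. Given an optimal $\pi$, let $\mathcal S'$ be the set of $i\in\mathcal S$ with $\pi(W_i)=0$.

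For $\pi$-almost every $Q$, the numbers $y_i=e^{-\mathrm{KL}(P_i\|Q)}\mathbf 1\{i\in\mathcal S'\}$ satisfy the hypothesis of Lemma 3 with $R=e^{-\delta d}$ and $u=0$, by (3). Integrating its conclusion against $\pi$, and using $f_i\ge1/n$ and $\psi_k\le1$, gives
$$\frac{|\mathcal S'|}n\le\sum_{i\in\mathcal S'}f_i\le4Ke^{-\delta d}+\varepsilon=o(1).$$
Thus $\pi$ gives positive mass to at least $|\mathcal S|-|\mathcal S'|=(1-o_{\mathbb P}(1))n$ disjoint sets, and so has at least that many components. ∎
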